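# Near-optimal projection complexity of distributionally robust optimization with convex Lipschitz losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal–dual methods for discretized distributionally robust optimization (DRO) alternate a step in the decision with a projection onto the ambiguity set. Their known dimension-free bounds require of order $1/\epsilon$ projections for accuracy $\epsilon$. We show that the right exponent is $2/3$. Consider $N$ scenarios, convex $G$-Lipschitz losses, a convex decision set of Euclidean radius $R$ and any closed convex ambiguity set. We give a deterministic method that needs $O(\kappa^{2/3}\log^2\kappa)$ iterations, where $\kappa=2+GR(1+\ln N)/\epsilon$. An iteration consists of one entropic projection onto the ambiguity set, one variable-metric projection onto a level set of an expected loss, and one evaluation of the losses. Conversely, every randomized method that accesses the ambiguity set only through separable projections needs $\Omega((GR/\epsilon)^{2/3})$ of them, on instances of size polynomial in $GR/\epsilon$. The bounds count projections and loss evaluations, not arithmetic operations.

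**Keywords:** Distributionally robust optimization; Discretization method; Primal–dual method; Oracle complexity; Moment conditions; Wasserstein metric

## 1. Introduction

Distributionally robust optimization (DRO) seeks a decision that performs well under every distribution compatible with the available information; see [11] for a survey. The basic model is

$$\min_{x\in X}\ \Phi(x),\qquad \Phi(x):=\sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)].\tag{1.1}$$

Here $X\subset\mathbb R^n$ is compact and convex, $f$ is continuous and convex in $x$, and $\mathcal P$ is a convex set of distributions on a compact set $\Xi\subset\mathbb R^d$.

One way to solve (1.1) is to dualize the inner problem, which requires structure in both $f$ and $\mathcal P$ [8,11]. Another is to restrict the distributions to $N$ scenarios and solve the resulting saddle-point problem [14,19]. Liu, Yuan, Zeng and Zhang [15] lift this problem to a bilinear one and apply the primal–dual hybrid gradient (PDHG) method [6]. Their scheme separates the two parts of the model: an iteration makes one projection on the decision side and one onto the ambiguity set. This raises the question of how many such projections are needed, especially as $N$ is typically exponential in $d$.

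For the scheme in [15], the ergodic estimate of [6] gives order $\sqrt N/\epsilon$ with the best step sizes. Entropic projections reduce the count to $O(GR\sqrt{\ln N}/\epsilon)$ for linear losses [7,16,17]. Zhang, Ahmed and Lan [21] obtain order $1/\epsilon$, with mild dependence on $N$, for nonsmooth scenario costs. Lan and Zhang [12] count the projections onto the ambiguity set separately and again obtain $1/\epsilon$. This order is optimal for bilinear problems measured in the spectral norm [18]. We know of no better bound on the number of projections that is independent of $n$ and polylogarithmic in $N$, even with unlimited access to $X$ and $f$.

In this paper we determine this number, up to logarithmic factors, for losses that are convex and $G$-Lipschitz in $x$. It is $(GR/\epsilon)^{2/3}$. The upper bound (Theorem 2.1) holds for every closed convex ambiguity set and treats both parts of the model as black boxes. The lower bound (Theorem 3.2) holds for randomized methods that know $X$ and $f$ completely and may choose a new separable projection at each step.

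The exponent $2/3$ is known for two other measures of cost. Carmon et al. [5] and Carmon and Hausler [4] obtain it for the number of passes over the losses, when the ambiguity set is the simplex, a group-structured set or a divergence ball. Karmarkar, O'Carroll and Sidford [9] obtain it for matrix–vector products in matrix games over balls and simplices, matching lower bounds of Kornowski and Shamir [10]. These methods use the explicit form of the set of distributions. Here that set is arbitrary and is not known to the method.

Our construction borrows several ideas. The outer loop is a level method [2,13]. Probabilities and slopes of the losses both serve as dual variables, as in [21]. The primal centre is a variant of the Steiner point, whose slow movement along nested convex sets was exploited in [3]; we claim no novelty for the use of such centres in optimization. Changing matrices are handled by the dyadic decomposition of Rademacher and Menshov, and a related decomposition is used in [9]. The lower bound splits a chain between two blocks, following [1,20]. The new step is to drive the primal centre by a covariance built from the dual centres, and to show that this controls nonlinear losses without knowledge of their subgradients.

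We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_H^2=u^THu$, and $\|\cdot\|_F$ for the Frobenius norm. The Euclidean projection onto $K$ is $\operatorname{proj}_K$, the probability simplex is $\Delta_N$, and $\mathrm{KL}(p\|q)=\sum_ip_i\ln(p_i/q_i)$. Products, quotients, exponentials and logarithms of vectors are componentwise. We set $\Lambda:=1+\ln N$. Constants in $O(\cdot)$ are absolute. All proofs are in the Appendix.

## 2. Description of the algorithm

We first specify how the method accesses the discretized problem, and then state the method and its complexity.

### 2.1. The discretized problem and its two projections

Given scenarios $\xi_1,\dots,\xi_N$, put $f_i:=f(\cdot,\xi_i)$ and $F:=(f_1,\dots,f_N)$. The discretized problem is

$$\min_{x\in X}\ \Phi_N(x),\qquad \Phi_N(x):=\max_{p\in W}\langle p,F(x)\rangle .\tag{2.1}$$

**Assumption 2.1.** The set $W\subset\Delta_N$ is nonempty, closed and convex. Each $f_i$ is convex and $G$-Lipschitz on the compact convex set $X$. The number $G$, a point $x^\circ\in X$ and a radius $R>0$ are given.

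The method learns about $X$, $F$ and $W$ only through the following operations.

**(D) Decision projection.** Given $q\in\Delta_N$, a level $\theta$, a point $\hat x$ and a positive definite matrix $H$, compute
$$x^+=\arg\min\{\|x-\hat x\|_H:\ x\in X,\ \langle q,F(x)\rangle\le\theta\},$$
or report that the feasible set is empty.

**(E) Evaluation.** Given $x\in X$, compute $F(x)$.

**(P) Entropic projection.** Given a positive vector $w$, compute
$$\Pi(w):=\arg\min_{p\in W}\sum_ip_i\ln(p_i/w_i).$$

An *iteration* uses each operation at most once. Operation (D) involves a single distribution and a single expectation constraint. By comparison, the decision step in [15] has one constraint per scenario.

Each projection yields a linear inequality, which we call its *cut*. Every feasible point of (D) satisfies
$$\langle H(x^+-\hat x),\,x-x^+\rangle\ge0.\tag{2.2}$$
If $\Pi(w)_i=0$, then $p_i=0$ for all $p\in W$ (Lemma A.1). We discard such scenarios after the first call, which only decreases $N$. Thus $q=\Pi(w)$ is positive, and every $p\in W$ satisfies
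$$\langle\ln(q/w),\,p-q\rangle\ge0.\tag{2.3}$$

### 2.2. A primal–dual level method

After translation and scaling we assume $x^\circ=0$ and $G=R=1$, so that $\epsilon$ stands for $\epsilon/(GR)$.

The method stores the finite set $V\subset X$ of points at which $F$ has been evaluated. It also stores the polytope $\mathcal O\supset W$ of points in $\Delta_N$ that satisfy all cuts (2.3) found so far. These data define
$$\bar f_i(x):=\min_{\lambda\in\Delta_{|V|}}\Big\{\sum_{v\in V}\lambda_vf_i(v)+\Big\|x-\sum_{v\in V}\lambda_vv\Big\|\Big\},\qquad U:=\min_{x\in\operatorname{conv}V}\ \max_{p\in\mathcal O}\sum_ip_i\bar f_i(x).\tag{2.4}$$
Each $\bar f_i$ is convex and $1$-Lipschitz on $\mathbb R^n$, is at least $f_i$ on $X$, and equals $f_i$ on $V$. Hence a minimizer $x$ in the definition of $U$ satisfies $\Phi_N(x)\le U$.

For a level $\theta_+$, let $Z$ be the set of $z=(p,y,b)$, with $p\in\mathcal O$, $y_i\in\mathbb R^n$ and $b_i\in\mathbb R$, such that for all $i$ and all $v\in V$,
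$$\|y_i\|\le p_i,\qquad \langle y_i,v\rangle+b_i\le p_if_i(v),\qquad \sum_{l}\big(\langle y_l,v\rangle+b_l\big)\ge\theta_+.\tag{2.5}$$
A point of $Z$ is a candidate proof that the optimal value is at least $\theta_+$. It consists of a distribution and of affine minorants of the observed losses, with slopes $a_i=y_i/p_i$. On the compact convex set $Z$ consider the continuous convex function
$$\omega(z):=\sum_ip_i\ln(Np_i)+\sum_i\frac{\|y_i\|^2}{p_i}\in[0,\Lambda],$$
where $0/0=0$. For positive $p$, let $B(z)$ be the $N\times n$ matrix with rows $\sqrt{p_i}\,a_i^T$.

Finally, for an integer $e\ge1$, let $e^-$ be $e$ minus the largest power of two dividing $e$.

---

**Algorithm 2.1.** *Primal–dual level method for problem (2.1).*

**Initialization.** Set $V=\{0\}$, $\bar x=0$ and $q=\Pi(\exp(\Lambda F(0)))$, and record the cut (2.3). Set $\underline\vartheta=\langle q,F(0)\rangle-1$ and $\overline\vartheta=\underline\vartheta+2$.

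Run the following phase as long as $\overline\vartheta-\underline\vartheta>\epsilon$. Then return $\bar x$.

**Phase.** Set $\delta=(\overline\vartheta-\underline\vartheta)/3$, $\theta_-=\underline\vartheta+\delta$ and $\theta_+=\underline\vartheta+2\delta$. Let $T\ge2$ be the least integer such that
$$112\,\Lambda\,(\ell/T)^{3/2}\le\delta,\qquad\text{where }\ell:=\lceil\log_2(4T)\rceil .\tag{2.6}$$
Set $\eta=24\sqrt{\ell^3/T}$, $K=\{x:\|x\|\le1\}$, $B_0=0$ and $C_0=0$. For epochs $e=1,2,\dots$, do the following.

1. *Tests.* If $K=\emptyset$, set $\underline\vartheta=\theta_-$ and end the phase. If $U\le\theta_+$, set $\overline\vartheta=\theta_+$, let $\bar x$ attain $U$ in (2.4), and end the phase.

2. *Dual centre.* Let $z_e$ minimize $\omega$ over $Z$. Let $p^e$ be its distribution and $B_e=B(z_e)$.

3. *Primal centre and metric.* With $D_e=B_e-B_{e^-}$, set
$$C_e=C_{e-1}+\frac{D_e^TD_e}{3\Lambda\ell},\qquad \hat x_e=\mathbb E_{g\sim\mathcal N(0,C_e)}[\operatorname{proj}_K(g)],\qquad H_e=I+\frac{T}{6\Lambda\ell^3}B_e^TB_e .$$

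4. *Iterations.* Let $q^0$ be the latest output of (P). For $j=0,\dots,\ell$:
   - Apply (D) to $(q^j,\theta_-,\hat x_e,H_e)$. If it reports emptiness, set $\underline\vartheta=\theta_-$ and end the phase. Otherwise call the result $x_j$ and intersect $K$ with its cut (2.2).
   - Evaluate $F(x_j)$ and add $x_j$ to $V$.
   - Compute $q^{j+1}=\Pi\big(p^e\exp(F(x_j)/\eta)\big)$ and intersect $\mathcal O$ with its cut (2.3).

---

Steps 1–3 use only stored data. They involve convex programs and a Gaussian integral, which we assume to be computed exactly and do not count.

**Theorem 2.1.** *Let Assumption 2.1 hold, let $\epsilon>0$, and put $\kappa=2+GR\Lambda/\epsilon$. Algorithm 2.1 stops after $O(\kappa^{2/3}\log^2\kappa)$ iterations and returns $\bar x\in X$ with*
$$\Phi_N(\bar x)\le\min\{\Phi_N(x):\ x\in X,\ \|x-x^\circ\|\le R\}+\epsilon .$$

The exponent arises as follows, ignoring logarithms. In a typical epoch the dual centre moves by $1/T$ in divergence and the primal centre moves by $T^{-1/2}$ in norm. Lipschitz continuity alone would let the losses change by $T^{-1/2}$. The choice of $C_e$ reduces the linear part of this change to $1/T$, in root mean square under $p^e$, and the constraints (2.5) control the nonlinear part. The error of an epoch is then $\eta/T+1/(\eta T^2)$, which is of order $T^{-3/2}$.

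For linear losses and explicitly known $X$, an iteration needs two matrix–vector products. Theorem 2.1 therefore also gives the exponent of [9] for games between a ball and a simplex, now with arbitrary closed convex constraints on both players.

The next theorem passes to the true problem. Its second part uses a linear growth condition, which is implied by the one in [15, Theorems 3.2 and 4.1].

**Theorem 2.2.** *Let Assumption 2.1 hold. Suppose that $0\le\Phi-\Phi_N\le\epsilon/2$ on $X$ and that (1.1) has a solution $x^*$ with $\|x^*-x^\circ\|\le R$.*

*(a) A point $\bar x\in X$ with $\Phi(\bar x)\le\Phi(x^*)+\epsilon$ is found in $O(\kappa^{2/3}\log^2\kappa)$ iterations, where $\kappa=2+GR\Lambda/\epsilon$.*

*(b) Suppose also that $\Phi(x)-\Phi(x^*)\ge r\|x-x^*\|$ on $X$ for a known $r>0$. With restarts, such a point is found in*
$$O\big(\kappa_r^{2/3}\log^2\kappa_r\cdot\log(2+rR/\epsilon)\big)$$
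*iterations, where $\kappa_r=2+G\Lambda/r$.*

## 3. DRO with moment ambiguity set

In Theorems 3.1 and 4.1 we use the following assumption.

**Assumption 3.1.** The loss $f$ is convex and $G$-Lipschitz in $x$ and $L$-Lipschitz in $\xi$. The set $X$ lies within distance $R$ of $x^\circ\in X$.

Consider the ambiguity set
$$\mathcal P=\{P:\ \mathbb E_P[\psi_l(\xi)]\le0,\ l=1,\dots,m\}.$$
As scenarios we take an *$h$-net*, meaning a maximal subset of $\Xi$ whose points are more than $h$ apart. Every point of $\Xi$ is then within $h$ of a scenario, and a volume comparison gives
$$\ln N\le d\ln(1+2\operatorname{diam}\Xi/h).\tag{3.1}$$
The discretized ambiguity set is
$$W=\Big\{p\in\Delta_N:\ \sum_ip_i\psi_l(\xi_i)\le0,\ l=1,\dots,m\Big\},$$
so (P) is a maximum-entropy problem with $m$ constraints. We combine Theorem 2.2 with a discretization estimate of the type proved in [14,15].

**Theorem 3.1.** *Let Assumption 3.1 hold. Suppose that each $\psi_l$ is $L_\psi$-Lipschitz and that some distribution $P_0$ on $\Xi$ satisfies $\mathbb E_{P_0}[\psi_l]\le-\alpha<0$ for all $l$. Put*
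$$\Gamma=L\Big(1+\frac{L_\psi\operatorname{diam}\Xi}{\alpha}\Big),\qquad h=\min\Big\{\frac{\alpha}{L_\psi},\frac{\epsilon}{2\Gamma}\Big\}.$$
*Then Theorem 2.2 applies with $\Lambda\le1+d\ln(1+2\operatorname{diam}\Xi/h)$.*

Up to logarithmic factors, the true problem is thus solved with $(dGR/\epsilon)^{2/3}$ projections, whatever the values of $n$ and $m$.

We next show that the exponent $2/3$ cannot be improved for methods that see the moment conditions only through projections. A *separable projection* returns
$$\arg\min_{p\in W}\sum_i\chi_i(p_i),$$
where the method chooses continuous strictly convex functions $\chi_i$ on $[0,1]$ anew at each call. This covers (P), the Euclidean projection used in [15], and all diagonally weighted versions of them.

**Theorem 3.2.** *Let $T\ge2$ be an integer, $n=17T^4$ and $N=2n+2$, and let $X$ be the unit ball of $\mathbb R^n$. There are linear $1$-Lipschitz losses and a finite family of nonempty sets $W\subset\Delta_N$, each defined by two moment equalities and $T+1$ moment inequalities, with the following property.*

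*Suppose that a randomized method knows $X$, $F$ and the family, and accesses $W$ through at most $T-1$ separable projections. Then for some $W$ in the family its output $\bar x\in X$ satisfies*
$$\Phi_N(\bar x)-\min_X\Phi_N\ge\frac1{8T^{3/2}}$$
*with probability at least $3/4$.*

By scaling, accuracy $\epsilon$ requires $\Omega((GR/\epsilon)^{2/3})$ projections. On these instances $\ln N=O(\log(GR/\epsilon))$, so Theorem 2.1 is optimal up to a factor $O(\log^{8/3}(GR/\epsilon))$.

The proof is unchanged if $X$ is intersected with the cube $\|x\|_\infty\le T^{-1/2}$. The losses are then bounded by $t_{\max}=T^{-1/2}$, and the lower bound reads $\Omega(t_{\max}/\epsilon)$. Hence $GR$ cannot be replaced in Theorem 2.1 by a bound on the losses.

## 4. DRO with distance ambiguity set

Let $P_0$ be the empirical distribution of $\zeta_1,\dots,\zeta_M\in\Xi$. Let $\mathcal P$ consist of the distributions on $\Xi$ within $1$-Wasserstein distance $c>0$ of $P_0$. As scenarios we take an $h$-net together with the sample points.

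As in [15], we describe the discretized set by transport plans. With $d_{ij}=\|\xi_i-\zeta_j\|$, let
$$W=\Big\{\pi\in\Delta_{NM}:\ \sum_i\pi_{ij}=\frac1M\ \ (j=1,\dots,M),\quad\sum_{i,j}\pi_{ij}d_{ij}\le c\Big\},$$
and assign the loss $f(\cdot,\xi_i)$ to the pair $(i,j)$. This is an instance of (2.1) with $NM$ scenarios. The optimality conditions of (P) give
$$\Pi(w)_{ij}=\frac1M\cdot\frac{w_{ij}\exp(-\lambda d_{ij})}{\sum_lw_{lj}\exp(-\lambda d_{lj})},$$
where $\lambda\ge0$ is the least number for which the transport cost is at most $c$. Such a number exists because the sample points are scenarios.

**Theorem 4.1.** *Let Assumption 3.1 hold, and put*
$$\Gamma=L\Big(1+\frac{\operatorname{diam}\Xi}{c}\Big),\qquad h=\min\Big\{c,\frac{\epsilon}{2\Gamma}\Big\}.$$
*Then Theorem 2.2 applies with $\Lambda\le1+2\ln(M+1)+d\ln(1+2\operatorname{diam}\Xi/h)$.*

## 5. Conclusions

For convex Lipschitz losses and an ambiguity set accessed through separable projections, the dimension-free complexity of discretized DRO is $(GR/\epsilon)^{2/3}$, up to factors logarithmic in $N$ and $GR/\epsilon$. The order $1/\epsilon$ of PDHG and its entropic variants is therefore not optimal in this model.

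The result does not give a better running time. The centres in Algorithm 2.1 are far more expensive than a PDHG extrapolation, and we have not analysed inexact projections or run experiments. Whether the exponent $2/3$ can be attained with inexpensive centres remains open.

## Appendix. Proofs

We use the normalization of Section 2.2 and the standard inequality
$$\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(p\|q).\tag{A.1}$$
Epochs always belong to one fixed phase. An epoch is *active* if it passes Step 1, and $K_e$ denotes the set $K$ at the start of epoch $e$. Within a phase, both $K$ and $Z$ only shrink. Since $T\ge2$, we have $\ell\ge3$.

### A.1. The entropic projection

**Lemma A.1.** *Let $q=\Pi(w)$. If $q_i=0$, then $p_i=0$ for all $p\in W$. If $q$ is positive, then (2.3) holds on $W$. If moreover $w=\hat p\exp(t/\eta)$ with $\hat p\in\Delta_N$ positive, then every $p\in\Delta_N$ satisfying (2.3) obeys*
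$$\langle p-q,t\rangle\le\eta\,\mathrm{KL}(p\|\hat p)-\eta\,\mathrm{KL}(p\|q).\tag{A.2}$$

*Proof.* If $q_i=0<p_i$ for some $p\in W$, the objective of (P) has derivative $-\infty$ at $q$ in the direction $p-q$. This contradicts optimality. For positive $q$, (2.3) is the first-order optimality condition. For the stated $w$ it reads
$$\langle p-q,t\rangle\le\eta\langle\ln(q/\hat p),p-q\rangle=\eta\big[\mathrm{KL}(p\|\hat p)-\mathrm{KL}(p\|q)-\mathrm{KL}(q\|\hat p)\big],$$
which implies (A.2). ∎

### A.2. The dual centres

**Lemma A.2.** *In an active epoch, $Z$ is nonempty and $p^e$ is positive. Write $\omega_e=\omega(z_e)$. For active epochs $e<e'$,*
$$\mathrm{KL}(p^{e'}\|p^e)\le\omega_{e'}-\omega_e,\qquad\|B_{e'}-B_e\|_F^2\le2(\omega_{e'}-\omega_e).\tag{A.3}$$

*Proof.* Since $U>\theta_+$, the minimax theorem gives $p\in\mathcal O$ with $\min_{\operatorname{conv}V}\sum_ip_i\bar f_i>\theta_+$. Mixing in a small amount of an output of (P), we may take $p$ positive.

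Let $x_p$ attain this minimum. There are $a_i\in\partial\bar f_i(x_p)$ with $\langle\sum_ip_ia_i,v-x_p\rangle\ge0$ for all $v\in V$. Then
$$y_i=p_ia_i,\qquad b_i=p_i\big(\bar f_i(x_p)-\langle a_i,x_p\rangle\big)$$
satisfy (2.5). So $Z$ contains a point with positive distribution.

Suppose that $p^e$ had a zero component, and move from $z_e$ towards this point. The entropy term of $\omega$ has derivative $-\infty$, while the second term grows at most linearly by convexity. This contradicts minimality. Hence $p^e$ is positive and $\omega$ is differentiable at $z_e$.

Let $(p,a)$ and $(p',a')$ be the distributions and slopes of $z_e$ and $z_{e'}$. The point $z_{e'}$ is feasible in epoch $e$, so
$$\omega_{e'}-\omega_e\ge\omega_{e'}-\omega_e-\langle\nabla\omega(z_e),z_{e'}-z_e\rangle=\mathrm{KL}(p'\|p)+\sum_ip_i'\|a_i'-a_i\|^2 .$$
This proves the first inequality. Row $i$ of $B_{e'}-B_e$ is
$$\sqrt{p_i'}\,(a_i'-a_i)+\big(\sqrt{p_i'}-\sqrt{p_i}\big)a_i ,$$
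and $\|a_i\|\le1$. The second inequality now follows from (A.1). ∎

The next lemma shows that an increasing sequence of covariances of bounded trace dominates all the matrices $B_e^TB_e$, up to logarithmic factors.

**Lemma A.3.** *For every active epoch $e<2^\ell$ and every $u\in\mathbb R^n$,*
$$\operatorname{tr}C_e\le1,\qquad\|B_eu\|^2\le3\Lambda\ell^2\,u^TC_eu .$$

*Proof.* Group the indices $k\le e$ by the value of $k-k^-$. There are at most $\ell$ groups, and within a group the intervals $(k^-,k]$ are disjoint.

At most one index in a group has $k^-=0$, and it contributes $\|D_k\|_F^2=\|B_k\|_F^2\le1$. By (A.3), the sequence $\omega_k\in[0,\Lambda]$ is nondecreasing and the other indices contribute at most $2\Lambda$ in total. Thus $\sum_{k\le e}\|D_k\|_F^2\le3\Lambda\ell$, which is the trace bound.

Next, $B_e=D_e+D_{e^-}+D_{(e^-)^-}+\cdots$ is a sum of at most $\ell$ terms. By the Cauchy–Schwarz inequality,
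$$\|B_eu\|^2\le\ell\sum_{k\le e}\|D_ku\|^2=3\Lambda\ell^2u^TC_eu. \qquad ∎$$

### A.3. The primal centres

Let $K$ be a nonempty closed convex subset of the unit ball, let $C$ be positive semidefinite, and let $g\sim\mathcal N(0,C)$. Define
$$\varphi_K(g):=\min_{x\in K}\{\tfrac12\|x\|^2-\langle g,x\rangle\},\qquad\Psi(K,C):=\mathbb E\,\varphi_K(g),\qquad m(K,C):=\mathbb E\operatorname{proj}_K(g)\in K .$$

**Lemma A.4.** *(a) We have $\Psi(K,0)\ge0$ and $\Psi(K,C)\le\frac12$. For positive semidefinite $C'$,*
$$\Psi(K,C+C')\ge\Psi(K,C)-\tfrac12\operatorname{tr}C'.$$

*(b) Let $K'\subset K$ be nonempty, closed and convex. Suppose that $\operatorname{tr}C\le1$ and $\Psi(K',C)-\Psi(K,C)\le\mu$, where $0<\mu\le1$. Then $u=m(K',C)-m(K,C)$ satisfies*
$$\|u\|^2\le2\mu,\qquad u^TCu\le4\mu^2\ln(3/\mu).$$

*Proof.* (a) The first bound is clear. The second follows by inserting a fixed $x\in K$. The gradient $\nabla\varphi_K=-\operatorname{proj}_K$ is $1$-Lipschitz, so
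$$\varphi_K(g+g')\ge\varphi_K(g)+\langle\nabla\varphi_K(g),g'\rangle-\tfrac12\|g'\|^2.$$
Take expectations with an independent $g'\sim\mathcal N(0,C')$.

(b) Put $\beta=\varphi_{K'}-\varphi_K$ and $\mu_0=\mathbb E\beta(g)\le\mu$. Strong convexity and $K'\subset K$ give
$$\tfrac12\|\operatorname{proj}_{K'}(g)-\operatorname{proj}_K(g)\|^2\le\beta(g).$$
Jensen's inequality yields $\|u\|^2\le2\mu_0$. We may therefore assume $\mu_0>0$.

Both sets lie in the unit ball, so $\beta(g)\le\frac12+2\|g\|$ and $\mathbb E\beta(g)^2\le9$. Write $g=C^{1/2}\gamma$ with $\gamma$ standard Gaussian. Then $Y=\beta(g)/\mu_0$ is a probability density with respect to the law of $\gamma$. Gaussian integration by parts gives
$$\mu_0\,\mathbb E[Y\gamma]=C^{1/2}\,\mathbb E\nabla\beta(g)=-C^{1/2}u .$$
For every vector $s$, the Gibbs variational inequality gives
$$\langle s,\mathbb E[Y\gamma]\rangle\le\mathbb E[Y\ln Y]+\ln\mathbb E\exp\langle s,\gamma\rangle=\mathbb E[Y\ln Y]+\tfrac12\|s\|^2.$$
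Take $s=\mathbb E[Y\gamma]$ and apply Jensen's inequality under the density $Y$:
$$\|\mathbb E[Y\gamma]\|^2\le2\,\mathbb E[Y\ln Y]\le2\ln\mathbb E[Y^2]\le4\ln(3/\mu_0).$$
Hence $u^TCu\le4\mu_0^2\ln(3/\mu_0)$. The right-hand side is increasing in $\mu_0$ on $(0,1]$. ∎

### A.4. Every epoch makes progress

If epoch $e+1$ is active, put $\mu_e:=\Psi(K_{e+1},C_e)-\Psi(K_e,C_e)\ge0$.

**Lemma A.5.** *If $e<2^\ell$ and epoch $e+1$ is active, then $\mu_e>1/T$ or $\omega_{e+1}-\omega_e>\Lambda/T$.*

*Proof.* Suppose that $\mu_e\le1/T$ and $\omega_{e+1}-\omega_e\le\Lambda/T$. Let $x_0,\dots,x_\ell$ and $q^0,\dots,q^{\ell+1}$ be the points of epoch $e$. Write
$$H=H_e,\qquad z_{e+1}=(p,y,b),\qquad a_i=y_i/p_i,\qquad \rho=4/\sqrt T.$$
Note that $\eta/\rho=6\ell^{3/2}\ge24$.

*Step 1: the decisions of the epoch are close together.* Let $x'=m(K_{e+1},C_e)$. Lemmas A.3 and A.4(b), with $\ln(3T)\le\ell$, give
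$$\|x'-\hat x_e\|_H^2\le\frac2T+\frac{T}{6\Lambda\ell^3}\cdot3\Lambda\ell^2\cdot\frac{4\ell}{T^2}=\frac4T .$$
The point $x'\in K_{e+1}$ satisfies the cut (2.2) of each $x_j$. Thus
$$\|x_j-\hat x_e\|_H^2\le\langle H(x_j-\hat x_e),x'-\hat x_e\rangle,$$
and so $\|x_j-\hat x_e\|_H\le2/\sqrt T$.

For $1\le j\le\ell$ put $u_j=x_j-x_{j-1}$. Then $\|u_j\|\le\|u_j\|_H\le\rho$. By (A.3),
$$\|B_{e+1}u_j\|^2\le2\|B_eu_j\|^2+\frac{4\Lambda}T\|u_j\|^2\le\frac{12\Lambda\ell^3}{T}\|u_j\|_H^2\le\frac{192\,\Lambda\ell^3}{T^2}.\tag{A.4}$$

*Step 2: the gap between the levels forces the losses to change.* For $0\le j\le\ell$ define
$$s_j:=\langle p,F(x_j)\rangle-\theta_+,\qquad r_{ij}:=f_i(x_j)-\langle a_i,x_j\rangle-b_i/p_i .$$
All $x_j$ belong to $V$ when $z_{e+1}$ is computed. Hence (2.5) gives
$$r_{ij}\ge0,\qquad 0\le\sum_ip_ir_{ij}\le s_j .\tag{A.5}$$

Fix $1\le j\le\ell$ and put
$$q=q^j,\qquad t=F(x_j)-F(x_{j-1}),\qquad \nu=\sum_ip_it_i^2,\qquad \sigma^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .$$
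By Step 1, $|t_i|\le\rho$. By construction, $\langle q,F(x_j)\rangle\le\theta_-$ and $q=\Pi(p^e\exp(F(x_{j-1})/\eta))$, and $p$ satisfies the cut of $q$. Therefore (A.1)–(A.3) yield
$$\delta+s_j\le\langle p-q,F(x_{j-1})\rangle+\langle p-q,t\rangle\le\frac{\eta\Lambda}T-\eta\sigma^2+\langle p-q,t\rangle .$$
The identity $p_i-q_i=2\sqrt{p_i}(\sqrt{p_i}-\sqrt{q_i})-(\sqrt{p_i}-\sqrt{q_i})^2$ shows that
$$\langle p-q,t\rangle\le2\sigma\sqrt\nu+\rho\sigma^2\le\frac{2\nu}\eta+\Big(\frac\eta2+\rho\Big)\sigma^2 .$$
Since $\rho\le\eta/2$, we obtain
$$\delta+s_j\le\frac{\eta\Lambda}T+\frac{2\nu}\eta .\tag{A.6}$$

*Step 3: the slacks control the nonlinear part of the change.* We have
$$t_i=\langle a_i,u_j\rangle+(r_{ij}-r_{i,j-1}).$$
The last difference is bounded in absolute value both by $2\rho$ and by $r_{ij}+r_{i,j-1}$. With (A.5), this gives
$$\nu\le2\|B_{e+1}u_j\|^2+4\rho\,(s_j+s_{j-1}).$$
Insert this and (A.4) into (A.6), and use $8\rho/\eta\le1/3$ and (2.6):
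$$\delta+s_j\le(24+32)\,\Lambda\Big(\frac\ell T\Big)^{3/2}+\frac{s_j+s_{j-1}}3\le\frac\delta2+\frac{s_j+s_{j-1}}3 .$$
Thus $s_{j-1}\ge2s_j+\frac32\delta$ for $1\le j\le\ell$. Since $s_\ell\ge0$ and $2^\ell\ge4T$, it follows that
$$s_1\ge2^{\ell-2}\delta\ge T\delta\ge112/\sqrt T .$$

On the other hand, apply (A.6) with $j=1$, using $\nu\le\rho^2$ and $\eta\Lambda/T\le\delta$. This gives $s_1\le2\rho^2/\eta\le\rho=4/\sqrt T$, a contradiction. ∎

### A.5. Proof of Theorem 2.1

*Correctness.* Let $x^\star$ minimize $\Phi_N$ over the points of $X$ in the unit ball. We claim that throughout the run
$$\underline\vartheta\le\Phi_N(x^\star),\qquad\Phi_N(\bar x)\le\overline\vartheta .$$
Initially, $\Phi_N(x^\star)\ge\langle q,F(x^\star)\rangle\ge\langle q,F(0)\rangle-1$. The first cut gives, for $p\in W$,
$$\Lambda\langle p-q,F(0)\rangle\le\langle\ln q,p-q\rangle\le-\langle\ln q,q\rangle\le\ln N .$$
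Hence $\Phi_N(0)\le\langle q,F(0)\rangle+1$.

Updates of $\overline\vartheta$ are valid by the remark after (2.4). If $\Phi_N(x^\star)\le\theta_-$, then $x^\star$ is feasible in every call of (D) in the phase, because all $q^j$ lie in $W$. It therefore also stays in $K$. So $\underline\vartheta$ is raised only when $\Phi_N(x^\star)>\theta_-$. This proves the claim, and the accuracy of the output follows from the stopping rule.

*Length of a phase.* Suppose that epoch $2T+1$ is active. Note that $2T<2^\ell$. By Lemma A.4(a),
$$\mu_e\le\Psi(K_{e+1},C_e)-\Psi(K_e,C_{e-1})+\tfrac12\operatorname{tr}(C_e-C_{e-1}).$$
Summing and using Lemmas A.3 and A.4(a) gives
$$\sum_{e=1}^{2T}\mu_e\le\Psi(K_{2T+1},C_{2T})-\Psi(K_1,0)+\tfrac12\operatorname{tr}C_{2T}\le1 .$$
So fewer than $T$ of these epochs have $\mu_e>1/T$. Since $\omega_e$ is nondecreasing in $[0,\Lambda]$, fewer than $T$ of them have $\omega_{e+1}-\omega_e>\Lambda/T$. This contradicts Lemma A.5. A phase therefore has at most $2T(\ell+1)$ iterations.

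*Total count.* We have $\delta\le2/3$, and (2.6) gives $T=O((\Lambda/\delta)^{2/3}\log(2+\Lambda/\delta))$. A phase thus costs
$$O\big((\Lambda/\delta)^{2/3}\log^2(2+\Lambda/\delta)\big)$$
iterations. Each phase multiplies $\delta$ by $2/3$, and $\delta>\epsilon/3$ in every phase that is run. Summing the geometric series, adding the initialization and undoing the scaling completes the proof. ∎

### A.6. Proof of Theorem 2.2

Run Algorithm 2.1 with accuracy $\epsilon'$ and any radius that bounds the distance from the starting point to $x^*$. By Theorem 2.1,
$$\Phi(\bar x)\le\Phi_N(\bar x)+\frac\epsilon2\le\Phi_N(x^*)+\epsilon'+\frac\epsilon2\le\Phi(x^*)+\epsilon'+\frac\epsilon2.\tag{A.7}$$
Taking $\epsilon'=\epsilon/2$ proves (a).

For (b), let $R_k=2^{-k}R$. While $R_k>2\epsilon/r$, run the algorithm from the current point with radius $R_k$ and accuracy $rR_k/4$. By (A.7), the output has error at most $rR_k/2$. By the growth condition, it lies within $R_{k+1}$ of $x^*$.

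Once $R_k\le2\epsilon/r$, make a final run with accuracy $\epsilon/2$. There are $O(\log(2+rR/\epsilon))$ runs, and each has $\kappa\le2+4G\Lambda/r$. ∎

### A.7. Proofs of Theorems 3.1 and 4.1

Put $\lambda=L_\psi h/\alpha$ in the moment case and $\lambda=h/c$ in the Wasserstein case, so that $\lambda\le1$. Given $P\in\mathcal P$, form $(1-\lambda)P+\lambda P_0$ and move each point to a nearest scenario. Call the result $P'$.

In the moment case, $\mathbb E_{P'}[\psi_l]\le-\lambda\alpha+L_\psi h=0$. In the Wasserstein case, the distance from $P'$ to $P_0$ is at most $(1-\lambda)c+h=c$. So $P'$ is represented by a point of $W$, and in particular $W\neq\emptyset$. For every $x\in X$,
$$\big|\mathbb E_{P'}[f(x,\xi)]-\mathbb E_P[f(x,\xi)]\big|\le\lambda L\operatorname{diam}\Xi+Lh=\Gamma h\le\epsilon/2 .$$
Conversely, every point of $W$ represents a member of $\mathcal P$. Hence $0\le\Phi-\Phi_N\le\epsilon/2$.

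The function $\Phi$ is Lipschitz on the compact set $X$, so (1.1) has a solution. The bounds on $\Lambda$ follow from (3.1). In the Wasserstein case, a net of $N_0$ points gives at most $(N_0+M)M\le N_0(M+1)^2$ pairs. ∎

### A.8. Proof of Theorem 3.2

*The instances.* The scenarios are the pairs $(b,i)$ with $b\in\{0,1\}$ and $0\le i\le n$. We call $b$ the block. The losses are
$$f_{(b,0)}=0,\qquad f_{(1,i)}(x)=x_i,\qquad f_{(0,i)}(x)=-x_i\qquad(1\le i\le n).$$
Put $a=1/(2T)$, $s=1/(4T^2)$ and $b_j=j\bmod2$. For distinct indices $i_1,\dots,i_T\in\{1,\dots,n\}$, let $W$ consist of the distributions that give mass $1/2$ to each block and satisfy

$$\begin{aligned}
(c_1)&\qquad p(b_1,i_1)\ge a,\\
(c_j)&\qquad p(b_j,i_j)\ge p(b_j,i_{j-1})-s\qquad(2\le j\le T),\\
(c_{T+1})&\qquad 0\ge p(b_{T+1},i_T)-s .
\end{aligned}$$

Constraint $(c_j)$ involves only block $b_j$.

*A good decision must locate $i_T$.* Adding the constraints shows that every $p\in W$ satisfies
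$$\sum_{j=1}^T\big(p(b_j,i_j)-p(b_{j+1},i_j)\big)\ge a-Ts=\frac a2 .$$
Consider the unit vector with $x_{i_j}=(-1)^j/\sqrt T$ and all other components zero. Its expected loss is $-1/\sqrt T$ times this sum. Hence $\min_X\Phi_N\le-a/(2\sqrt T)$.

Now put mass $a$ on each of the $2T$ scenarios $(b,i_j)$, and then move the mass of $(b_{T+1},i_T)$ to $(b_{T+1},0)$. The resulting distribution lies in $W$, and its expected loss is $\pm ax_{i_T}$. Thus $\Phi_N(x)\ge-a|x_{i_T}|$, and
$$|x_{i_T}|\le\frac1{4\sqrt T}\quad\Longrightarrow\quad\Phi_N(x)-\min_X\Phi_N\ge\frac a{4\sqrt T}=\frac1{8T^{3/2}}.\tag{A.8}$$

*Each projection reveals one index.* Choose $(i_1,\dots,i_T)$ uniformly at random and fix the random seed of the method. Consider a simulated run in which the $k$th projection is computed over the larger set $W^k$ defined by the block masses and $(c_1),\dots,(c_k)$. Call the answer $p^k$. By induction, the $k$th query depends only on $i_1,\dots,i_{k-1}$, and $p^k$ depends only on $i_1,\dots,i_k$.

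Let $k\le j\le T$. We claim that block $b_{j+1}$ of $p^k$ depends only on $i_1,\dots,i_{j-1}$. This is clear for $j>k$. For $j=k$, the set $W^k$ is a product over the two blocks and the objective is separable. The blocks are therefore optimized independently, and the only constraint involving $i_k$, namely $(c_k)$, lies in the other block.

A block has at most $1/(2s)=2T^2$ entries larger than $s$. Given $i_1,\dots,i_{j-1}$, the index $i_j$ is uniform on more than $n-T$ values. Hence
$$\operatorname{Prob}\{p^k(b_{j+1},i_j)>s\}\le\frac{2T^2}{n-T}.$$
The simulated output $\bar x$ depends only on $i_1,\dots,i_{T-1}$. It has at most $16T$ components larger than $1/(4\sqrt T)$ in absolute value. So the premise of (A.8) fails with probability at most $16T/(n-T)$.

There are at most $T^2$ pairs $(k,j)$. The probability that any of these events occurs is therefore at most
$$\frac{2T^4+16T}{n-T}\le\frac{4T^4}{16T^4}=\frac14 .$$

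If none occurs, each $p^k$ also satisfies $(c_{k+1}),\dots,(c_{T+1})$, because their right-hand sides are nonpositive. Then $p^k\in W\subset W^k$, so $p^k$ is the unique minimizer over $W$. The simulated and true runs coincide, and (A.8) applies to the output. Averaging over the seed shows that some fixed $W$ has the stated property. ∎
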